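# A log₂ d Bit Threshold for Min–Max Gradient Quantization in Federated Learning with Rounded Weights and Small Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning (FL) over mobile devices can save computing time by quantizing weights and transmission time by quantizing updates. Chen et al. bound the resulting error floor by the weight quantization floor times one plus the relative variance of the update quantizer. We determine the correct factor for the iteration they analyze, in which weights are stochastically rounded to a fixed grid, and updates are measured from the unrounded global model and sent through a $q_g$-bit min–max quantizer. Fix the number of local steps and a number $N\ge3$ of equally weighted devices, and let $q_g\ge3$. In the worst case over smooth losses in dimension $d$ and small constant step sizes, the factor is $\exp(\Theta(d/2^{q_g}))$ when $d/2^{q_g}$ is large, and is bounded otherwise. Hence $\log_2d-O(1)$ bits are necessary and sufficient to keep it bounded, twice the number that the variance suggests. The lower bound holds for a convex loss with identical devices, even when the relative variance tends to zero.

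## I. Introduction

The service delay of FL over mobile devices comes from local training and from wireless transmission. Low-precision weights shorten the former, and low-precision updates shorten the latter. Each technique is well understood on its own. Stochastic rounding of weights leaves an error floor proportional to the grid spacing [2], [3]. Unbiased quantization of updates multiplies the noise by $1+\delta_g$, where $\delta_g$ is the relative variance of the quantizer [4], [5].

Chen et al. [1] combine the two techniques in the FL-QuWG algorithm and choose the bit widths to minimize service delay. Their design rests on a convergence bound in which the two effects multiply. For a model with $d$ parameters, this bound makes gradient quantization harmless once it uses about $\frac12\log_2d$ bits.

We ask how small the joint cost of the two quantizers can be, and find that they reinforce each other. A few rounding errors in the weights widen the range of the gradient quantizer. That quantizer then moves many weights off the grid, which causes new rounding errors. Our contributions, for a fixed weight grid and fixed numbers of devices and local steps, are as follows.

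- We bound the error floor for smooth nonconvex losses with bounded gradient second moment, at every small constant step size.
- For at least three devices and three gradient bits, we construct a convex problem that matches this bound, up to the trivial cap on the gradient norm, over an exponentially wide range of step sizes when $d/2^{q_g}$ is large. This places the threshold at $\log_2d$ bits, up to an additive constant.
- We deduce that Theorem 1 of [1] fails in this model at its own step size, even as $\delta_g\to0$. We also show that measuring updates from a rounded starting point restores the product form.

Section II gives the model, and Section III explains the mechanism. Section IV states the bounds, and Section V applies them to service delay. Section VI covers related work, and Section VII concludes. The main proofs are in the appendices.

## II. Federated Learning with Weight and Gradient Quantizations

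### A. FL framework

A server and $N$ devices minimize $F=\frac1N\sum_nF_n$ over $\mathbb R^d$. *Stochastic rounding* maps a number to one of its two adjacent levels so that the mean is preserved. All roundings use fresh independent randomness.

- The weight quantizer $Q_w$ rounds each coordinate stochastically to $\Delta\mathbb Z$.
- The gradient quantizer $Q_g$ rounds each coordinate of $y$ stochastically to $2^{q_g}$ equally spaced levels from $\min_iy_i$ to $\max_iy_i$. A constant vector is sent exactly.

Put $m=2^{q_g}-1$. Then $\mathbb E\|Q_g(y)-y\|^2\le\frac{d}{2m^2}\|y\|^2$ [6].

One round, with $H$ local steps, step size $\eta$ and stochastic gradients $g_n$, maps the global model $x$ to $x^+$:

$$
w_n^0=x,\qquad w_n^{h+1}=Q_w\big(w_n^h-\eta g_n(w_n^h)\big)\quad(0\le h<H),
$$

$$
y_n=w_n^H-w_n^0,\qquad x^+=x+\frac1N\sum_{n=1}^NQ_g(y_n).\tag{1}
$$

This is the iteration in Algorithm 1 and the appendix of [1], where every device holds the global model after synchronization. The text of [1] also mentions rounding the global model first, a variant we treat in Proposition 1.

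Although [1] introduces both quantizers through a min–max example, its proof treats the weights with the fixed-grid estimate of [2], with $\delta_w$ as the spacing. We adopt that model, so $\delta_w=\Delta$.

### B. The error floor

Let $x_r$ be the global model after $r$ rounds, and define

$$
\mathcal E_R=\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla F(x_r)\|^2 .
$$

The *error floor* is $\limsup_R\mathcal E_R$. The criterion in [1] averages over all $K=RH$ iterations, so it is at least $\mathcal E_R/H$.

Throughout, $c$ and $C$ are positive constants that depend only on $N$ and $H$. Their values may change between occurrences.

## III. Understanding the Two Quantizers' Impacts on the Error Floor

This section is informal, and the proofs do not rely on it.

### A. Impacts of weight quantization

A step that starts on the grid has rounding variance $O(\eta)$. The proof in [1] uses this estimate at every step. However, the global model is usually off the grid, and rounding it creates noise even when $\eta=0$. With an exact uplink this noise dies out, because repeated rounding and averaging return the model to the grid.

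### B. Impacts of gradient quantization

Suppose many coordinates lie about $\Delta/m$ from the grid. Each is rounded to the farther grid point with probability about $1/m$.

One such event in each direction stretches the range of $y_n$ to nearly $[-\Delta,\Delta]$. The number of levels is even, so zero then lies between two levels. Coordinates with almost no update receive errors of order $\Delta/m$, which recreates the starting situation.

About $d/m$ coordinates are rounded to the farther point per round. We therefore expect the cycle to stop with probability only $e^{-\Theta(d/m)}$ per round. The main difficulty in proving this is that the levels are random and could line up with the coordinates.

## IV. Bounding the Error Floor of FL over Mobile Devices

**Assumption 1.** Each $\nabla F_n$ is $L$-Lipschitz, and $F$ is bounded below.

**Assumption 2.** Gradients use fresh samples, with $\mathbb Eg_n(w)=\nabla F_n(w)$ and $\mathbb E\|g_n(w)\|^2\le\tau^2$ for all $w$.

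Define

$$
B=L\sqrt d\,\tau\Delta,\qquad D=\frac dm,\qquad \lambda=\frac{\eta\sqrt d\,\tau}{\Delta}.
$$

Here $B$ is the scale of the weight quantization floor, and $\lambda$ is a normalized step size. The floor stated in [1] is $2(1+\delta_g)B/N$.

**Theorem 1 (Upper bound).** *Let Assumptions 1–2 hold, $q_g\ge2$ and $0<\eta\le\Delta/\tau$. From any initial point, iteration (1) satisfies*

$$
\limsup_{R\to\infty}\mathcal E_R\le CB\min\Big\{1+\frac D\lambda,\ e^{CD}\Big\}.
$$

*Proof.* See Appendix A.

**Theorem 2 (Lower bound).** *For $N\ge3$ and $H\ge1$ there are $c,C$ with the following property. Let $q_g\ge3$, $D\ge C$ and $\tau\ge CL\sqrt d\,\Delta$. There is a convex problem with identical devices, depending only on $L,\tau,d$ and satisfying Assumptions 1–2, on which (1) started at the minimizer satisfies*

$$
\mathcal E_R\ge c\min\Big\{\tau^2,\ \frac{BD}{\lambda}\Big\}
$$

*whenever*

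$$
e^{-cD}\le\lambda\le c,\qquad R\ge C\max\Big\{\frac1{\lambda^2},\ \frac{m^2\tau^2}{L^2d\Delta^2}\Big\}.
$$

*For $H=1$, the condition $\lambda\le c$ can be relaxed to $\lambda\le cD$.*

*Proof.* See Appendix B.

Since $\|\nabla F\|\le\tau$ always holds, the two theorems match on their common range. There the error grows like $1/\eta$ as the step size shrinks, until it reaches order $\tau^2$.

Let $\Gamma(d,q_g)$ be the supremum of $\limsup_R\mathcal E_R/B$ over $L,\tau,\Delta$, admissible problems, initial points and step sizes $0<\eta\le\Delta/\tau$.

**Corollary 1 (Bit threshold).** *Fix $N\ge3$ and $H$, and let $q_g\ge3$. Then $\Gamma\le Ce^{CD}$, and $\Gamma\ge ce^{cD}$ when $D\ge C$. Thus $\Gamma$ stays bounded as $d\to\infty$ if and only if $q_g\ge\log_2d-O(1)$.*

*Proof.* The upper bound is Theorem 1. For the lower bound, take $\lambda=e^{-cD}$ in Theorem 2, with $\Delta$ so small that $BD/\lambda\le\tau^2$. Since $\lambda\le1$, we have $\eta\le\Delta/\tau$. ∎

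## V. Implications for Service Delay Minimization

### A. The convergence constraint

Take $N\ge3$, $L=\tau=1$, $\Delta=1/d$ and $q_g=\lceil\frac34\log_2d\rceil$. Use the step size of [1] with batch size one, $\eta=\sqrt{N/K}$. Then

$$
B=d^{-1/2},\qquad D=\Theta(d^{1/4}),\qquad \lambda=d^{3/2}\sqrt{N/K}.
$$

For large $d$, Theorem 2 applies to every $K=RH$ with $d^4\le K\le\exp(cd^{1/4})$. It gives $\mathcal E_R\ge c$.

In this example $\delta_g\to0$, whether we use $d/(2m^2)$ or the formula in [1]. Theorem 1 of [1] would therefore give $O(d^{-1/2})$, so it does not hold in this model.

### B. Trading weight bits for gradient bits

Suppose the floor must be at most $\epsilon\tau^2$, with $\epsilon<c$, for all admissible problems and all $\eta\le\Delta/\tau$. Under the conditions of Theorem 2 on $N,q_g,D$ and $\Delta$, the two theorems show that the required number of fractional weight bits is

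$$
\log_2\frac1\Delta=\log_2\frac{L\sqrt d}{\epsilon\tau}+\Theta\Big(\frac d{2^{q_g}}\Big).
$$

The bound of [1] has only $\log_2(1+\delta_g)+O(1)$ in place of the last term. In the delay model of [1], both bit widths enter linearly. For this guarantee, a linear saving in transmission time below the threshold therefore costs an exponentially growing amount of computing time.

### C. Removing the interaction

**Proposition 1.** *Replace $w_n^0=x$ in (1) by $w_n^0=Q_w(x)$, so that each update is measured from the device's own rounded start. Under Assumptions 1–2 and $0<\eta\le\Delta/\tau$, the floor is at most $C(1+d/m^2)B$.*

*Proof.* See Appendix A.

With this change, $\frac12\log_2d$ gradient bits suffice. The server's model then acts as a master copy, an idea familiar from BinaryConnect [7].

## VI. Related Work

Li et al. [2] proved floors linear in $\Delta$ for stochastic rounding on one device, and Yang et al. [3] gave a lower bound of that order. Variance-based analyses of quantized communication [4]–[6] keep the weights exact. Markov et al. [8] prove convergence with both kinds of quantization for a different scheme, based on randomly shifted grids. Aysal et al. [9] showed that averaging with dithered quantization is absorbed at a quantization level. The contraction in our Lemma 2 is the classical decay of heterozygosity in the Wright–Fisher model.

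Two recent results are closest to ours. Nikdan et al. [10] obtain an error of order $1/\eta$ when rounding is modeled as additive noise of fixed variance. Actual rounding variance on a fixed grid vanishes with $\eta$ for a single device, and we prove that an uplink quantizer can keep it from vanishing.

Kim and Park [11] prove that rounding errors in gradient descent on quadratics can sustain themselves for a time exponential in $d$. Their errors spread through off-diagonal Hessian entries at step sizes of order $1/L$. Like them, we use Chernoff bounds to maintain a population of displaced coordinates. In our example the Hessian is diagonal, the step can be exponentially small, and the errors spread through the quantizer's range.

## VII. Conclusion and Future Work

For iteration (1) with fixed $N\ge3$, fixed $H$ and $q_g\ge3$, gradient quantization multiplies the worst small-step floor by $\exp(\Theta(d/2^{q_g}))$ once $d/2^{q_g}$ is large.

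Our lower bound constants deteriorate at least exponentially in $N$, so the result describes scaling in $d$ and is not a numerical prediction for a particular network. We leave open the sharp dependence on $N$ and $H$, step sizes outside the range of Theorem 2, and weight grids with a moving range.

## Appendix A: Proofs of Theorem 1 and Proposition 1

### A. Additional Notation

In both appendices we rescale the weights so that $\Delta=1$. Then $B=L\lambda/\eta$.

Let $s_n$ be the spacing of device $n$'s uplink levels. Put $\varepsilon_n=Q_g(y_n)-y_n$ and $\bar\varepsilon=\frac1N\sum_n\varepsilon_n$, so that

$$
x^+=\frac1N\sum_nw_n^H+\bar\varepsilon .\tag{2}
$$

Since $s_n\le2\|y_n\|_\infty/m$,

$$
\mathbb E\big[\|\varepsilon_n\|_1\mid y_n\big]\le D\|y_n\|_\infty,\qquad
\mathbb E\big[\|\varepsilon_n\|^2\mid y_n\big]\le D\|y_n\|_\infty^2.\tag{3}
$$

Let $[x]$ be the nearest integer vector, with a fixed rule for ties, and let $u=x-[x]$. Define

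$$
\rho(x)=\|u\|_1,\qquad \Phi(x)=\sum_i|u_i|(1-|u_i|).
$$

The function $\Phi$ is 1-Lipschitz in $\ell_1$, and $\rho/2\le\Phi\le\rho$. Moreover, $\mathbb E\|Q_w(x)-x\|^2=\Phi(x)$ and $\mathbb E\|Q_w(x)-x\|_1=2\Phi(x)$.

A round with $\eta=0$ is called *idle*. Its local models are independent copies $z_n$ of $Q_w(x)$, and a *flip* is a pair $(n,i)$ with $z_{n,i}\ne[x]_i$. In the lemmas, expectations are conditional on $x$.

### B. Key Lemmas

**Lemma 1 (Descent).** *With $\Phi=\Phi(x)$,*

$$
\mathbb EF(x^+)\le F(x)-\eta H\|\nabla F(x)\|^2+CL\big(\Phi+\lambda+D\min\{1,\Phi+\lambda\}\big).
$$

*Proof.* We have $\mathbb E[x^+-x]=-\frac\eta N\sum_{n}\sum_{h<H}\mathbb E\nabla F_n(w_n^h)$. Since $\eta\tau\le1$, we also have $\mathbb E\|w_n^h-x\|\le C\sqrt d$. Smoothness and $\|\nabla F\|\le\tau$ give

$$
\mathbb EF(x^+)\le F(x)-\eta H\|\nabla F(x)\|^2+CL\lambda+\tfrac L2\mathbb E\|x^+-x\|^2.\tag{4}
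$$

Because $\eta\mathbb E\|g_n\|_1\le\lambda$, the first rounding has variance at most $\Phi+\lambda$, and each later one has variance at most $\lambda$. Together with $\eta^2\tau^2\le\lambda$, this gives $\mathbb E\|y_n\|^2\le C(\Phi+\lambda)$. Also $\mathbb E\|y_n\|_\infty^2\le4H^2$. Now apply (3) to

$$
\mathbb E\|x^+-x\|^2\le\frac1N\sum_n\big(\mathbb E\|y_n\|^2+\mathbb E\|\varepsilon_n\|^2\big).\qquad∎
$$

**Lemma 2 (Distance to the grid).** *A round can be coupled with an idle round so that their outputs differ with probability at most $NH\lambda$. Moreover,*

$$
\mathbb E\Phi(x^+)\le\Big(1-\frac1N\Big)\Phi+H\lambda+D\min\{2H,\ 2\Phi+H\lambda\}.
$$

*Proof.* Write $Q_w(v)=\lfloor v+U\rfloor$ with $U$ uniform on $[0,1)^d$, and use the same $U$ for $z_n$ and $w_n^1$. Then $\mathbb E\|w_n^1-z_n\|_1\le\lambda$. Each later step moves by at most $\lambda$ in expected $\ell_1$ norm, so $\mathbb E\|w_n^H-z_n\|_1\le H\lambda$. Both vectors are integral, which gives the coupling claim.

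The average $\bar z$ of the $z_n$ lies in the same closed unit cell as $x$. It has mean $x$ and total variance $\Phi/N$, so $\mathbb E\Phi(\bar z)=(1-1/N)\Phi$. Finally, $\mathbb E\|y_n\|_\infty\le\min\{2H,2\Phi+H\lambda\}$. Combine (2), (3) and the Lipschitz property of $\Phi$. ∎

**Lemma 3 (Extinction).** *Let $\psi(x)$ be the probability that an infinite sequence of idle rounds from $x$ contains a flip. Then*

$$
\psi(x)-\mathbb E_{\rm idle}\psi(x^+)\ge\rho(x)\,e^{-2N\rho(x)-2-10ND}.
$$

*Proof.* An idle round has no flip with probability $\prod_i(1-|u_i|)^N\ge e^{-2N\rho}$. In that case every $y_n$ equals $-u$, so $\|u^+\|_\infty\le2\|u\|_\infty/m$.

Along a sequence without flips, the later values of $\rho$ thus sum to at most $\frac d2\sum_{j\ge1}(2/m)^j\le3D$, where we used $m\ge3$. Hence

$$
1-\psi(x)\ge e^{-2N(\rho(x)+3D)}.\tag{5}
$$

The left side of the lemma is the probability of a flip in the first round and none afterwards. Exactly one flip occurs with probability at least $\rho e^{-2N\rho}$. In that case (2) gives $\rho(x^+)\le1/N+2D$. Apply (5) at $x^+$. ∎

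### C. Main Results

Let $\bar\Phi=\limsup_R\frac1R\sum_{r<R}\mathbb E\Phi(x_r)$. Since $\Phi$ is bounded, summing Lemma 2 gives $\bar\Phi\le C(\lambda+D)$.

Lemma 2 also implies

$$
\mathbb E\Phi(x^+)-\Phi\le-\frac{\Phi}{2N}+H(1+D)\lambda+2D\Phi\,\mathbf 1\{\Phi<4NHD\}.
$$

When $\Phi<4NHD$, the right side of Lemma 3 is at least $\Phi e^{-2-C_1D}$, where $C_1=16N^2H+10N$. Set $A=2De^{2+C_1D}$ and $V=\Phi+A\psi$. The coupling in Lemma 2 and $0\le\psi\le1$ give

$$
\mathbb EV(x^+)-V(x)\le-\frac{\Phi}{2N}+H(1+D)\lambda+ANH\lambda .
$$

As $V$ is bounded, $\bar\Phi\le Ce^{CD}\lambda$. Summing Lemma 1 and inserting the two bounds on $\bar\Phi$ yields

$$
\limsup_R\mathcal E_R\le\frac{CL}\eta\min\{\lambda+D,\ e^{CD}\lambda\},
$$

which is Theorem 1.

For Proposition 1, inequality (4) holds by the same argument. Every local step now starts on the grid, so $\mathbb E\|y_n\|^2\le C\lambda$ and $\mathbb E\|x^+-x\|^2\le C(1+d/m^2)\lambda$. Summing (4) completes the proof. ∎

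## Appendix B: Proof of Theorem 2

### A. Additional Notation

Put $\sigma=\tau/(3\sqrt d)$. Define $\ell$ by $\ell(0)=0$ and $\ell'(t)=\max\{-\sigma,\min\{Lt,\sigma\}\}$. Every device uses

$$
F(w)=\sum_i\ell(w_i),\qquad g_i(w)=\ell'(w_i)+2\sigma\xi_i,
$$

with independent uniform signs $\xi_i$. We start at $x_0=0$.

Assumptions 1–2 hold. With $\kappa=\lambda/d$, we have $\eta g_i\xi_i\in[\kappa/3,\kappa]$. The hypotheses of the theorem allow us to assume that $d\ge C$ and

$$
\kappa\le\frac1{200NHm},\qquad \beta:=N(H-1)\lambda\le\frac12 .
$$

Lemmas 5 and 6 need only these conditions, together with $N\ge3$ and $m\ge7$. The constants of the theorem are chosen afterwards.

Given $x$, local training is independent across devices and coordinates. Given the local models, so is uplink rounding. We use three elementary facts.

- **(F1)** If $k\in\mathbb Z$ and $|x_i-k|\le0.55$, then $w_{n,i}^H=k$ with probability at least $1/3$.
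- **(F2)** If $\operatorname{dist}(x_i,\mathbb Z)\ge1/(2Nm)$, then $w_{n,i}^H$ equals each of the two adjacent integers with probability at least $1/(4Nm)$.
- **(F3)** Call a round *clean* if no weight changes in local steps $2,\dots,H$. Given everything up to and including the first local steps, a round is clean with probability at least $1-\beta$. In a clean round, $\|y_n\|_\infty\le1+\kappa$ and $s_n\le S:=2.01/m$.

A coordinate $i$ is *unanimous* in a round if all devices end at the same integer $k$. They then share the update $y_i=k-x_i$, and $x_i^+=k+\bar\varepsilon_i$.

Two coordinates form a *twin* if

$$
\delta:=\operatorname{dist}(x_i-x_j,\mathbb Z)\in\Big[\frac1{Nm},\ \frac{0.7}m\Big].
$$

Let $T(x)$ be the size of a largest family of disjoint twins. A twin is *intact* in a round if both members are unanimous and $|y_i-y_j|=\delta$.

We use the Chernoff bound in the following form. Among $k$ independent trials, each with success probability at least $p$, at least $pk/2$ succeed except with probability $e^{-pk/8}$.

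### B. Key Lemmas

**Lemma 4 (Sums of rounding errors).** *Let $X$ be a sum of $N$ independent mean-zero variables, each supported on at most two points at distance at most $S$. For $t\ge S/2$,*

$$
\mathbb P(X>t)\le(4N)^N\,\mathbb P(t-S<X\le t).
$$

*In particular, $\mathbb P(|X|\le S/2)\ge c$.*

*Proof.* An outcome with $X>t$ has a term $b>S/(2N)$. Replace it by its other value $b-s$, where $s\le S$. This lowers $X$ by at most $S$. Since the term has mean zero, the outcome's probability is multiplied by $b/(s-b)\ge1/(2N)$.

After at most $N$ replacements, the sum lies in $(t-S,t]$. There are at most $2^N$ outcomes, which gives the inequality. For the last claim, apply it to $X$ and $-X$ with $t=S/2$. ∎

**Lemma 5 (Twins persist).** *Except with probability $Ce^{-cT(x)/m}$, a round from $x$ has both of the following properties:*

1. *All $s_n\ge0.9/m$, and at least $cT(x)$ disjoint twins are intact.*
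2. *$T(x^+)\ge c_1T(x)$, where $c_1>0$ depends only on $N$.*

*Proof.* Fix a largest disjoint family. For each twin, label the members so that $x_j-x_i=\delta+t$ with $t\in\mathbb Z$. Let $k_i$ be the integer nearest to $x_i+\delta/2$, and let $k_j=k_i+t$. Since $\delta\le0.1$, (F1) applies to both members. The twin is therefore intact with probability at least $9^{-N}$.

One member, say $i$, satisfies the condition of (F2). A given device thus has $w_{n,i}^H\ne k_i$ and $w_{n,j}^H=k_j$ with probability at least $1/(12Nm)$. Its update then has range at least $1-\delta\ge0.9$. Independence across twins, the Chernoff bound and a union bound over devices give property 1.

Now condition on local models with property 1. For an intact twin, consider the level of device $n$ nearest to $(y_i+y_j)/2$. It lies within $(s_n+\delta)/2\le8s_n/9$ of both values, so each is rounded to it with probability at least $1/9$.

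With probability at least $81^{-N}$, every device therefore sends the same value for $i$ and $j$, and then $x_i^+-x_j^+=x_i-x_j$. The Chernoff bound gives property 2. ∎

**Lemma 6 (Twins regenerate).** *There is $c_0>0$, depending only on $N$ and $H$, with the following property. Run two rounds $x\to x'\to x''$. Let $\mathcal C$ be the event that both are clean, let $G=\{T(x'')\ge c_0d\}$, and put $\nu=\min\{1,\lambda\}^2$. For every $x$,*

$$
\text{(a)}\quad\mathbb P(\mathcal C\setminus G)\le Ce^{-cT(x)/m},\qquad
\text{(b)}\quad\mathbb P(G)\ge c\nu-Ce^{-cd}.
$$

*Proof.* Let $Z$ be the event that, in the second round, $w_1^1-x'$ has one coordinate at least $1-0.7/m$ and another at most $-1+0.7/m$.

*Step 1: $\mathbb P((\mathcal C\cap Z)\setminus G)\le Ce^{-cd}$.* Each count in this step follows from a conditional Chernoff bound and fails with probability at most $e^{-cd}$.

By (F1), at least $cd$ coordinates are unanimous in the first round. If that round is clean, Lemma 4 shows that at least $cd$ of them have $|\bar\varepsilon_i|\le S/(2N)\le0.335/m$. By (F1) again, at least $cd$ of those are unanimous in the second round with $|y_i|\le0.335/m$. Call these coordinates *central*.

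On $\mathcal C\cap Z$, both $\max_iy_{1,i}$ and $-\min_iy_{1,i}$ lie in $[1-0.7/m,\,1+\kappa]$ in the second round. Hence $s_1\in[1.8/m,\,2.01/m]$, and the midpoint of the range is within $0.36/m$ of zero.

Because $m$ is odd, this midpoint lies halfway between two levels. Every central value lies between those two levels, at distance at least $0.2/m$ from both. Device 1 thus rounds it in each direction with probability at least $0.09$.

Put $\zeta=1/(200Nm)$, and divide $[-0.335/m,\,0.335/m]$ into $134N$ intervals of length $\zeta$. Matching within intervals gives at least $cd$ disjoint pairs of central coordinates with $|y_i-y_j|\le\zeta$. For each pair, the following events hold together with probability at least $c$.

- Device 1 rounds $i$ up and $j$ down, so $|\varepsilon_{1,i}-\varepsilon_{1,j}-s_1|\le\zeta$.
- Every other device has $|\varepsilon_{n,i}-\varepsilon_{n,j}|\le4\zeta$. This is automatic if $s_n\le2\zeta$. Otherwise it holds when both values go to the level nearest their midpoint, which has probability at least $1/16$.

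On these events $\bar\varepsilon_i-\bar\varepsilon_j\in[1.78/(Nm),\,2.03/(Nm)]$. Since $N\ge3$, the pair is a twin of $x''$. A final Chernoff bound defines $c_0$ and proves the claim.

*Step 2: the probability of $Z$.* Condition on the local training in a clean first round. Let $i$ be unanimous at $k$, and let $\mu_i$ be the distance from $y_i$ to device 1's levels.

Let $U_i^+$ be the event that $\bar\varepsilon_i\le0.7/m$ and device 1's first step in the second round takes coordinate $i$ to $k+1$. Define $U_i^-$ symmetrically. The loss is separable, so these events are independent across $i$. If some $U_i^+$ and some $U_j^-$ occur, then $Z$ occurs.

Considering the noise sign $\xi_i=-1$ gives

$$
\mathbb P(U_i^+)\ge\tfrac12\,\mathbb E\big[(\bar\varepsilon_i+\kappa/3)_+\,\mathbf 1\{\bar\varepsilon_i\le0.7/m\}\big].
$$

Apply Lemma 4 to $X=N\bar\varepsilon_i$ with $t=0.7N/m$. The quantity $(\bar\varepsilon_i+\kappa/3)_+$ never exceeds $3/m$, and it is at least $0.09/(Nm)$ when $t-S<X\le t$. Removing the indicator therefore changes the expectation by at most a constant factor. By Jensen's inequality,

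$$
\mathbb E(\bar\varepsilon_i+\kappa/3)_+\ge\max\Big\{\frac\kappa3,\ \frac{\mathbb E(\varepsilon_{1,i})_+}N\Big\}\ge\max\Big\{\frac\kappa3,\ \frac{\mu_i}{2N}\Big\}.
$$

The same argument applies to $U_i^-$, so

$$
\mathbb P(U_i^\pm)\ge c(\kappa+\mu_i).\tag{6}
$$

*Step 3: conclusion.* Under property 1 of Lemma 5, every intact twin has $\mu_i+\mu_j\ge\min\{\delta,s_1-\delta\}\ge c/m$. By (6), the probability that the first round is clean and $Z$ fails is at most $Ce^{-cT(x)/m}$. Together with Step 1, this proves (a).

For (b), with probability at least $1/3$ the first round is clean and has at least $cd$ unanimous coordinates. Use half of them for $U^+$ and half for $U^-$. By (6) and $d\kappa=\lambda$, the event $Z$ has conditional probability at least $c\nu$. By (F3), the second round is then clean with probability at least $1/2$. So $\mathbb P(\mathcal C\cap Z)\ge c\nu$, and Step 1 gives (b). ∎

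Call $x$ *active* if $T(x)\ge c_0d$.

**Lemma 7 (Time spent active).** *Under the hypotheses of Theorem 2, $\sum_{r<R}\mathbb P(x_r\text{ is active})\ge cR$.*

*Proof.* Group the rounds into blocks of two, and let $A_j$ be the event that $x_{2j}$ is active.

Suppose $A_j$ holds. By Lemma 5, $T(x_{2j+2})\ge c_1^2c_0d$ except with probability $Ce^{-cD}$. The next two blocks each contain an unclean round with joint probability at most $4\beta^2$. Applying Lemma 6(a) to each block gives

$$
\mathbb P(A_j\cap A_{j+1}^c\cap A_{j+2}^c)\le\big(4\beta^2+Ce^{-cD}\big)\mathbb P(A_j).
$$

We have $\beta^2\le C\nu$, because either $H=1$ or $\lambda\le1$. Choose the exponent in the hypothesis $\lambda\ge e^{-cD}$ small enough, and the lower bound on $D$ large enough. Then the coefficient above is at most $C\nu$, and the bound in Lemma 6(b) is at least $c\nu$.

With $a_j=\mathbb P(A_{j-1}\cup A_j)$, it follows that

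$$
a_{j+1}-a_j\ge c\nu(1-a_j)-C\nu a_j .
$$

Summing over $1\le j\le J=\lfloor(R-1)/2\rfloor$ gives $C\nu\sum_ja_j\ge c\nu J-1$. The hypotheses imply $R\ge C/\nu$, so $\sum_ja_j\ge cR$. Finally, $\sum_ja_j\le2\sum_{j=0}^J\mathbb P(A_j)$. ∎

### C. Main Results

An active state has at least $c_0d$ coordinates that satisfy the condition of (F2). Call the state *outer* if at least half of these have $|x_i|>\sigma/(2L)$, and *inner* otherwise.

An outer state has $\|\nabla F(x)\|^2\ge c\tau^2$. By Lemma 7, either $\mathcal E_R\ge c\tau^2$, or the expected number of inner states among $x_0,\dots,x_{R-1}$ is at least $cR$. Assume the latter.

In any round, $|w_{n,i}^h-x_i|\le2H$ and $|x_i^+-x_i|\le2H$. Put

$$
b=\mathbb E[x^+-x\mid x]=-\frac\eta N\sum_n\sum_{h<H}\mathbb E\big[\nabla F(w_n^h)\mid x\big].
$$

Smoothness gives $|\langle\nabla F(x),b\rangle|\le C\eta(\|\nabla F(x)\|^2+L^2d)$.

The hypothesis on $\tau$ ensures $2H\le\sigma/(2L)$. From an inner state, at least $c_0d/2$ coordinates satisfying (F2) therefore stay in the region where $\ell(t)=Lt^2/2$. For each of them, (2) and (F2) give

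$$
\mathbb E(x_i^+-x_i)^2\ge\operatorname{Var}\Big(\frac1N\sum_nw_{n,i}^H\Big)\ge\frac cm .
$$

Using convexity for all other coordinates, we obtain for every $x$

$$
\mathbb E[F(x^+)\mid x]-F(x)\ge cLD\,\mathbf 1\{x\text{ is inner}\}-C\eta\big(\|\nabla F(x)\|^2+L^2d\big).
$$

Summing over rounds yields

$$
C\eta\,\mathcal E_R\ge cLD-C\eta L^2d-\frac{\mathbb EF(x_R)}R.\tag{7}
$$

It remains to bound the two subtracted terms. The first satisfies

$$
\eta L^2d=LD\cdot m\kappa\cdot\frac{L\sqrt d}\tau ,
$$

which the hypothesis on $\tau$ makes an arbitrarily small multiple of $LD$.

For the second, $x_ib_i\le0$ when $|x_i|>2H$, and $x_ib_i\le C$ otherwise. Thus $\mathbb Ex_{R,i}^2\le CR$, and

$$
\mathbb EF(x_R)\le\sigma\,\mathbb E\|x_R\|_1\le C\tau\sqrt{dR}.
$$

The hypothesis $R\ge Cm^2\tau^2/(L^2d)$ makes $\mathbb EF(x_R)/R$ an arbitrarily small multiple of $LD$ as well. Therefore (7) gives $\mathcal E_R\ge cLD/\eta=cBD/\lambda$. ∎
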